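# Adaption on the Average for Convex Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

For linear problems on convex balanced sets, adaption gains at most a factor of two in the worst case. We show that on the average, with the uniform measure, it can gain exponentially in the number of evaluations. For every large $n$ there is a convex balanced body on which $n$ adaptively chosen coordinates determine the sum of all coordinates more accurately than any $e^{cn}$ coordinates chosen in advance. Conversely, consider any log-concave density, any class of permissible linear functionals, and the mean square error in a Hilbert space. Then $(Cn)^{3n}$ nonadaptive functionals come within a factor of two of the error of $n$ adaptive ones, and $n$ nonadaptive functionals come within a factor of $22(n+1)$. All constants are independent of the dimension.

## Contents

1. Introduction
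2. Average Case Model
3. Convex Classes: Adaption Can Help
4. Order of Convergence
5. How Much Can Adaption Reduce the Error?
6. Complexity
7. Example

## 1. Introduction

Two theorems say that adaption does not help for linear problems.

The worst case theorem (Bakhvalov [71], Gal and Micchelli [80]) holds for every convex balanced set of problem elements. Adaption then gains at most a factor of two, and it gains nothing if the solution operator is a functional.

The average case theorem of Traub, Wasilkowski, and Woźniakowski [84, Theorem 5.1] holds for densities $w(\|Tf\|)$, where the norm is a Hilbert norm. The nonadaptive information constructed there uses only functionals that occur in the adaptive information. The theorem therefore applies to any class of permissible functionals, such as function values.

The second hypothesis is much narrower than the first. Among uniform measures on convex bodies it admits only ellipsoids. We ask whether convexity and symmetry also suffice on the average, and if they do not, how much adaption can gain.

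We recall related work. The average case theorem was extended to Hilbert spaces by Wasilkowski and Woźniakowski [84], and Li and Ylvisaker [89] gave a short proof. These papers still assume an elliptically contoured measure. In the randomized worst case setting adaption can help (Heinrich [24]), and Krieg, Novak, and Ullrich [24, 26] bound the gain. Their second paper also contains a lower bound for the average error under the uniform measure on a convex body when all linear functionals are permitted. We know of no earlier comparison of adaptive and nonadaptive average errors that covers all convex bodies and all classes of functionals.

We prove the following.

1. For all $n\ge1$ and $n'\ge2$ there is a summation problem, with the uniform measure on a convex balanced body, for which $n'$ nonadaptive evaluations reduce the initial error by at most one percent. Yet $n$ adaptive evaluations reduce it to a fraction $C\sqrt{(\ln n')/n}$.
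2. For one fixed symmetric log-concave measure on a sequence space, with coordinates as information, the adaptive error is $O(n^{-1/2}\ln^2n)$. The nonadaptive error decreases more slowly than every power of $n$.
3. For every log-concave density, every class of linear functionals, and mean square error in a Hilbert space, adaption reduces the error of $n$ evaluations by a factor of at most $22(n+1)$.
4. Under the same assumptions, $(Cn)^{3n}$ nonadaptive evaluations achieve twice the error of $n$ adaptive ones.

Result 1 answers our question in the negative. On the very same body, adaption is useless in the worst case. Results 1 and 4 determine the largest possible saving in cardinality up to a logarithm in the exponent. Results 3 and 4 show that convexity still limits the gain. For general measures no such limits exist.

Two gaps remain. We do not know whether the logarithm in the exponent is needed. At equal cardinality, we only locate the largest gain in error between the orders $\sqrt{n/\ln n}$ and $n$.

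The bodies in Result 1 are built for the purpose. An unbounded gain also occurs for a familiar body.

**Example 1.1**

Let $f$ be uniformly distributed in the cube $[-1,1]^m$. We wish to recover $f$ in the Euclidean norm from $m-1$ arbitrary linear functionals. With a Euclidean ball in place of the cube, adaption would gain nothing. For the cube it gains a power of $m$, as we prove in Section 7. □

Section 2 fixes the model. Sections 3 and 4 contain the constructions, and Sections 5 and 6 contain the general bounds. The two parts can be read independently.

## 2. Average Case Model

Let $F_1=\mathbb R^m$ carry a probability measure $\mu$ with finite second moments. Let $S:F_1\to F_2$ be linear, where $F_2$ is a real Hilbert space. Let $\Lambda$ be a set of linear functionals on $F_1$, called *permissible*.

*Adaptive information* of cardinality $n$ is a mapping $N^a(f)=(y_1,\dots,y_n)$ with

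$$y_i=L_i(f;y_1,\dots,y_{i-1}),\qquad L_i(\,\cdot\,;y_1,\dots,y_{i-1})\in\Lambda, \tag{2.1}$$

where $L_i$ depends on the earlier values in a Borel way. The information is *nonadaptive* if no $L_i$ depends on the earlier values.

**Definition 2.1**

The *average radius* of information $N$ is

$$r(N)=\inf_\phi\Big\{\int\|Sf-\phi(N(f))\|^2\,\mu(df)\Big\}^{1/2}, \tag{2.2}$$

where the infimum is over Borel mappings $\phi$. By $r^{ad}(n)$ and $r^{non}(n)$ we mean the infima of $r(N)$ over adaptive and nonadaptive information of cardinality at most $n$. Their common value at $n=0$ is the *initial error* $r(0)$. □

A density is *log-concave* if its logarithm, with values in $[-\infty,\infty)$, is concave. The uniform density on a convex body is an example. A density is *isotropic* if its mean is zero and its covariance is the identity. We use three known facts.

**(A)** Integrating a log-concave function over some of its variables gives a log-concave function (Prékopa [73]).

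**(B)** If a real random variable $\xi$ has an isotropic log-concave density, then this density is at most $1$, and $\Pr(|\xi|>t)\le e^{1-t}$ (Lovász and Vempala [07, Section 5]).

**(C)** If $\omega$ is uniform on the unit sphere of $\mathbb R^k$, then $\Pr(\omega_1>t)\le e^{-kt^2/2}$ for $t\ge0$ (Ball [97, Lemma 2.2]).

We write $|\cdot|$ for the Euclidean norm. The letters $c$ and $C$ denote positive absolute constants whose values may change.

**Remark 2.1**

Some assumption on $\mu$ is needed to limit the gain. Let $t$ be uniform on $\{1,\dots,M\}$, let $x_1,\dots,x_M$ be independent random signs, and put $z=x_t$. Take $f=(z,t,x)$ and $Sf=z$, and permit all coordinates except $z$. Then $r^{ad}(2)=0$, while $r^{non}(n)^2\ge1-n/M$. This is the address function of decision tree theory. In the next section we build a weak address mechanism out of convex constraints. □

## 3. Convex Classes: Adaption Can Help

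We use a classical contrast from statistics, see Ibragimov and Has'minskii [81]. From $J$ observations, a parameter of a smooth density can be estimated to order $J^{-1/2}$, while the location of a jump can be estimated to order $J^{-1}$.

Our body has many faces whose positions depend on the solution $z$. An adaptive algorithm first learns which faces are close to $f$, and then observes the jumps at these faces. Nonadaptive information almost always looks at the wrong faces and sees only a smooth density.

Let $k\ge32$, let $v$ be uniform in the unit ball of $\mathbb R^k$, and let $\theta_1,\dots,\theta_M$ be unit vectors. We call the index $b$ *active* if

$$k\,|\langle\theta_b,v\rangle|>k/2-2 .$$

Let $\nu=\nu(v)$ be the number of active indices. We call $v$ *good* if $\nu=1$ and the active index satisfies $|k\langle\theta_b,v\rangle-k/2|\le1/4$. Put $c_1=e^{-3}/512$.

**Lemma 3.1**

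One can choose $M$, the vectors $\theta_b$, and a number $p\le e^{-k/15}$ such that

(i) each index is active with probability at most $p$, and $Mp\le1/2$;

(ii) $E\nu^2\le1/c_1$;

(iii) $v$ is good with probability at least $c_1$.

**Proof**

Let $t_0=1/2-2/k\ge7/16$ and $p=\Pr(|\omega_1|>t_0)$. By (C), $p\le2e^{-k/11}\le e^{-k/15}<1/4$. Put $M=\lfloor1/(2p)\rfloor$. Then $1/4\le Mp\le1/2$, and (i) holds for any choice of the $\theta_b$.

The density $\psi$ of $\omega_1$ is proportional to $(1-t^2)^{(k-3)/2}$. Hence $-(\ln\psi)'=(k-3)t/(1-t^2)$. This is at least $k/4$ on $[t_0,1)$ and at most $k$ on $I=[t_0,\,1/2+1/k]$. Therefore

$$p\le8\psi(t_0)/k,\qquad \psi\ge e^{-3}\psi(t_0)\ \text{ on } I .$$

Suppose $1-1/k\le|v|\le1$. The condition $\big|k|v|\omega_1-k/2\big|\le1/4$ defines an interval of values of $\omega_1$ that lies in $I$ and has length at least $1/(2k)$. Its probability is at least $e^{-3}p/16$.

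Now choose the $\theta_b$ independently and uniformly on the sphere. We have $\Pr(|v|\ge1-1/k)\ge1/2$. For fixed $v$, any $M-1$ given indices are all inactive with probability at least $1/2$. Averaged over the $\theta_b$, the probability that $v$ is good is thus at least

$$\tfrac12\cdot M\cdot\frac{e^{-3}p}{16}\cdot\tfrac12\ \ge\ 2c_1 .$$

The average of $E\nu^2$ is at most $Mp+(Mp)^2\le1$. So for some choice of the $\theta_b$ we have $\Pr(v\text{ is good})-c_1E\nu^2\ge c_1$. This gives (ii) and (iii). □

Fix such a choice for every $k$. Let $B_k$ be the set of points $x=(v,\eta_1,\zeta_1,\dots,\eta_M,\zeta_M)$ with

$$|v|\le1,\qquad|\eta_b|+|\zeta_b|\le1\quad(b=1,\dots,M).$$

We call the uniform probability measure on $B_k$ the *reference measure*. Under it, each $\eta_b$ has the triangular density $(1-|\eta|)_+$. For $|t|\le1/8$ let

$$B_k(t)=\{x\in B_k:\ |k\langle\theta_b,v\rangle+\eta_b+t|\le k/2\ \text{ for all } b\}. \tag{3.1}$$

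The constraint belonging to an inactive index holds automatically.

Let $V_k(t)$ be the reference measure of $B_k(t)$. This function is even, and $V_k(t)\ge\Pr(\nu=0)\ge1/2$. Moreover,

$$V_k(t)=E\prod_b\chi\big(k\langle\theta_b,v\rangle+t\big),\qquad \chi(s)=\Pr(|s+\eta_1|\le k/2).$$

The triangular density shows that $\chi$, $\chi'$ and $\sqrt\chi$ all have Lipschitz constant at most $1$. Only the $\nu$ active factors depend on $t$, so the second derivative of the product is at most $\nu^2$ in absolute value. Since $V_k'(0)=0$, Lemma 3.1(ii) gives the first inequality in

$$1-t^2/c_1\ \le\ V_k(t)/V_k(0)\ \le\ 1 . \tag{3.2}$$

The second holds because $V_k$ is even and, by (A), log-concave.

We now couple several such blocks. Take integers $k_j\ge32$ and positive numbers $\alpha_j$, $j=1,\dots,J$, with

$$\sum_j\alpha_j^2\le c_1/1000. \tag{3.3}$$

In particular $\alpha_j<1/2000$. Write $p_j$ for the number $p$ belonging to $k_j$. Define

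$$K=\{(z,x_1,\dots,x_J):\ |z|\le1,\ x_j\in B_{k_j}(\alpha_jz)\ \text{ for all }j\}. \tag{3.4}$$

This is a convex balanced body. Let $\mu$ be uniform on $K$, let $Sf=z$, and let $\Lambda$ consist of all coordinates except $z$.

Given $z$, the blocks $x_j$ are independent and uniform on $B_{k_j}(\alpha_jz)$. The density of $z$ is even and proportional to $\prod_jV_{k_j}(\alpha_jz)$. By (3.2) and (3.3) it is at least $0.49$ on $[-1,1]$. Hence $r(0)\ge1/2$.

**Lemma 3.2**

If $1\le h\le J$ and $n\ge\sum_{j\le h}(k_j+1)$, then

$$r^{ad}(n)\le\frac{4}{c_1\sum_{j\le h}\alpha_j}.$$

**Proof**

In each block $j\le h$ we first read the $k_j$ coordinates of $v$. If $v$ is good, with active index $b$, we read $\eta_b$ and put

$$U_j=(d-\eta_b)/\alpha_j,\qquad d=k_j/2-k_j\langle\theta_b,v\rangle\in[-\tfrac14,\tfrac14].$$

Otherwise we put $U_j=\infty$. By (3.1), $U_j\ge z$. The algorithm returns $U=\min(1,U_1,\dots,U_h)$, so that $0\le U-z\le2$.

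Fix $z$ and $s\in[0,2]$. Suppose that $v$ is good and

$$d-\alpha_jz-\alpha_js\ \le\ \eta_b\ \le\ d-\alpha_jz .$$

Then all constraints (3.1) hold and $U_j\le z+s$. The displayed interval lies in $[-5/8,5/8]$, where the triangular density is at least $3/8$. Since $V_{k_j}\le1$, we get $\Pr(U_j\le z+s\mid z)\ge\frac38c_1\alpha_js$.

By conditional independence, $\Pr(U-z>s)\le e^{-\beta s}$ with $\beta=\frac38c_1\sum_{j\le h}\alpha_j$. Thus $E(U-z)^2\le2/\beta^2$. □

**Lemma 3.3**

Let $N$ be nonadaptive. Suppose that it reads coordinates from $n_j$ of the pairs $(\eta_b,\zeta_b)$ in block $j$, and put $H=\sum_j\alpha_jn_jp_j$. Then

$$r(N)^2\ \ge\ E\big[z^2\,(0.996-2H|z|)_+^2\big].$$

**Proof**

We use Le Cam's two-point method with the Hellinger affinity. In each block that $N$ touches we reveal all of $v$, and both coordinates of each pair that $N$ touches. This does not increase the radius.

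Consider one block, and let $T$ be the set of revealed pairs. Given $z$, put $t=\alpha_jz$. With respect to the reference measure, the revealed variables have density $q_t/V_{k_j}(t)$, where

$$q_t=\prod_{b\notin T}\chi\big(k_j\langle\theta_b,v\rangle+t\big)\ \prod_{b\in T}\mathbf 1\big\{|k_j\langle\theta_b,v\rangle+\eta_b+t|\le k_j/2\big\}.$$

We compare $t$ with $-t$. The indicator with index $b$ changes only if $b$ is active and $\eta_b$ lies in a certain interval of length $2|t|$. This event has reference probability at most $2|t|p_j$. If no indicator changes, then $|\sqrt{q_t}-\sqrt{q_{-t}}|\le2|t|\nu$. In all cases this difference is at most $1$. Consequently

$$D_j:=\int\big(\sqrt{q_t}-\sqrt{q_{-t}}\big)^2\ \le\ 4\alpha_j^2/c_1+2|z|\alpha_jn_jp_j .$$

Both $q_t$ and $q_{-t}$ have integral $V_{k_j}(t)\ge1/2$. The affinity of the normalized densities, that is, the integral of their geometric mean, is therefore $1-D_j/(2V_{k_j}(t))\ge1-D_j$.

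Let $P_z$ be the density of all revealed data given $z$. Affinities multiply over independent blocks, so (3.3) gives

$$A(z):=\int\sqrt{P_zP_{-z}}\ \ge\ 1-\sum_jD_j\ \ge\ 0.996-2H|z| .$$

For any algorithm $\phi$, pointwise minimization and the Cauchy–Schwarz inequality yield

$$\int(z-\phi)^2P_z+\int(z+\phi)^2P_{-z}\ \ge\ 4z^2\int\frac{P_zP_{-z}}{P_z+P_{-z}}\ \ge\ 2z^2A(z)^2 .$$

Averaging over the symmetric distribution of $z$ completes the proof. □

We state the main result for the *summation problem*, which is the discrete form of integration from function values. Here $Sf=f_1+\dots+f_m$, and $\Lambda$ consists of all the coordinates $f_i$.

**Theorem 3.1**

For all $n\ge1$ and $n'\ge2$ there is a convex balanced body in some $\mathbb R^m$ such that, for the summation problem with the uniform measure,

$$r^{non}(n')\ \ge\ 0.99\,r(0)>0,\qquad r^{ad}(n)\ \le\ C\sqrt{\frac{\ln n'}{n}}\ r(0). \tag{3.5}$$

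**Proof**

We first treat the problem (3.4). Let

$$k_j=k=32+\lceil15\ln n'\rceil,\qquad J=\max\Big(1,\Big\lfloor\frac n{k+1}\Big\rfloor\Big),\qquad\alpha_j=\sqrt{\frac{c_1}{1000J}}.$$

Then $n'p_j\le1$, so $H<1/2000$ for all nonadaptive information of cardinality $n'$. Lemma 3.3 gives $r^{non}(n')\ge0.995\,r(0)$.

If $n\ge k+1$, Lemma 3.2 gives $r^{ad}(n)\le C/\sqrt J$. This implies the second inequality in (3.5). If $n<k+1$, that inequality is trivial for a suitable $C$.

We now turn this problem into a summation problem. Let $x$ collect all coordinates other than $z$, and let $\Sigma$ be their sum. Take $\xi_1,\dots,\xi_{n'}$ independent and uniform on $[-R,R]$, independent of $(z,x)$. Define

$$\xi_0=z-\Sigma-\xi_1-\dots-\xi_{n'},\qquad f=(x,\xi_0,\dots,\xi_{n'}).$$

Then $f$ is uniform on an invertible linear image of $K\times[-R,R]^{n'}$, and its coordinates sum to $z$. The initial error is unchanged, and the adaptive algorithm remains available.

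Nonadaptive information of cardinality $n'$ omits some $\xi_i$. Reveal all the others. If $i=0$, they are independent of $(z,x)$. If $i\ge1$, they are equivalent to the independent variables $\xi_l$, $l\ne0,i$, together with $\xi_i-(z-\Sigma)$.

Since $z-\Sigma$ is bounded, replacing $\xi_i-(z-\Sigma)$ by $\xi_i$ changes the joint distribution of $(z,x)$ and the data by $O(1/R)$ in total variation. Optimal algorithms take values in $[-1,1]$. Hence the revealed variables lower the squared radius by only $O(1/R)$. For large $R$ we obtain (3.5). □

**Remark 3.1**

The adaptive algorithm needs only two parallel stages. It reads the vectors $v$, and then at most one more coordinate in each block. For the same body and the same functionals, Bakhvalov's theorem says that no number of stages improves the worst case error. □

## 4. Order of Convergence

The body in Theorem 3.1 depends on $n$. With infinitely many blocks we obtain a single problem for which adaption changes the order of convergence. Definition 2.1 applies without change to a sequence space.

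**Theorem 4.1**

There is a symmetric probability measure on $[-1,1]^{\mathbb N}$, all of whose finite dimensional marginals have log-concave densities, with the following property. If $S$ is the first coordinate and $\Lambda$ consists of the other coordinates, then for $n\ge2$

$$r^{ad}(n)\le C\,\frac{\ln^2n}{\sqrt n},\qquad r^{non}(n)\ge c\,e^{-\sqrt{\ln n}} .$$

**Proof**

For $j=1,2,\dots$ take

$$k_j=32+\lceil15\ln^2j\rceil,\qquad\alpha_j=\frac{c_2}{\sqrt j\,\ln(j+1)},$$

with $c_2>0$ so small that (3.3) holds. Let $z$ have density proportional to $\prod_jV_{k_j}(\alpha_jz)/V_{k_j}(0)$ on $[-1,1]$. The product converges by (3.2). Given $z$, let the $x_j$ be independent and uniform on $B_{k_j}(\alpha_jz)$.

The density of $(z,x_1,\dots,x_J)$ is proportional to the indicator of (3.4) times $\prod_{j>J}V_{k_j}(\alpha_jz)/V_{k_j}(0)$. It is thus even and log-concave. The density of $z$ is again at least $0.49$, and the proofs of Lemmas 3.2 and 3.3 apply as written.

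For large $n$ we use Lemma 3.2 with $h$ of order $n/\ln^2n$. Then $\sum_{j\le h}\alpha_j\ge c_2\sqrt h/\ln(h+1)$, which gives the adaptive bound.

For the nonadaptive bound put $h=\lceil e^{\sqrt{\ln n}}\rceil$. We always have $n_jp_j\le1/2$, and $p_j\le1/n$ for $j>h$. Hence

$$H\le\tfrac12\sum_{j\le h}\alpha_j+\max_j\alpha_j\le\sqrt h .$$

Restricting the expectation in Lemma 3.3 to $|z|\le1/(4\sqrt h)$ gives $r(N)^2\ge c\,h^{-3/2}$. This implies the claim. □

## 5. How Much Can Adaption Reduce the Error?

In this section and the next, $\mu$ has a log-concave density $\varrho$ on $\mathbb R^m$. The operator $S$ and the class $\Lambda$ are arbitrary, and symmetry is not assumed. After an affine change of variables, $\varrho$ is isotropic.

We normalize adaptive information $N^a$ of cardinality $n\ge1$. We may assume that $n$ does not exceed the dimension of the span of $\Lambda$, since a basis of this span supplies all available information. We may also assume that the functionals along every path are linearly independent. Indeed, a dependent one can be replaced by a member of a fixed basis chosen from $\Lambda$.

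Gram–Schmidt orthonormalization along each path then gives equivalent information of the following form. For each $y\in\mathbb R^n$ there is an $n\times m$ matrix $N_y$ with orthonormal rows. Its $i$th row depends only on $y_1,\dots,y_{i-1}$, and

$$N^a(f)=y\iff N_yf=y .$$

For fixed $y$, the mapping $f\mapsto N_yf$ is equivalent to $n$ nonadaptive evaluations from $\Lambda$.

For a matrix $N$ with orthonormal rows, define

$$p_N(v)=\int_{Nf=v}\varrho(f)\,df,\qquad Q_N(v)=\min_{a\in F_2}\int_{Nf=v}\|Sf-a\|^2\varrho(f)\,df .$$

The integrals are taken with respect to Lebesgue measure on the affine subspace. Let $e(N)$ be the average error of the linear algorithm $\phi(v)=SN^{t}v$, which is the spline algorithm for the Euclidean norm. By isotropy, $e(N)^2=\sum_i\|Sh_i\|^2$ for any orthonormal basis $\{h_i\}$ of $\ker N$.

For every nonnegative Borel function $F$ we have

$$\int_{\mathbb R^m}F(f)\,df=\int_{\mathbb R^n}\Big(\int_{N_yf=y}F(f)\,df\Big)dy. \tag{5.1}$$

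To see this, apply Fubini's theorem $n$ times. Once $y_1,\dots,y_{i-1}$ are fixed, the $i$th row is a fixed unit vector parallel to the remaining affine subspace. Formula (5.1) is the change of variables of Traub, Wasilkowski, and Woźniakowski [84, Section 5].

Applying (5.1) to the error of an algorithm, and then to the density of $\lambda f$ for $\lambda>0$, we obtain

$$r(N^a)^2=\int Q_{N_y}(y)\,dy,\qquad\int p_{N_y}(y/\lambda)\,dy=\lambda^n. \tag{5.2}$$

The second identity is the reason why our bounds involve $n$ and not $m$.

The next lemma is of a known type, compare Lovász and Vempala [07, Section 5]. We prove the version we need.

**Lemma 5.1**

If $g$ is an isotropic log-concave density on $\mathbb R^d$ and $|u|<1/4$, then $g(u)\ge e^{-2d}\sup g$.

**Proof**

Let $X$ have density $g$, and let $0<s<1$. Integrating $g(x_0)^sg(x)^{1-s}\le g(sx_0+(1-s)x)$ over $x$ gives $E\,(g(x_0)/g(X))^s\le(1-s)^{-d}$. We apply Jensen's inequality, let $s\to0$, and take the supremum over $x_0$. This yields

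$$E\ln\frac{\sup g}{g(X)}\le d .$$

Consider the convex set of points $E[X\psi(X)]$, where $0\le\psi\le2$ and $E\psi(X)=1$. Given a unit vector $\theta$, let $a$ be the median of $\langle X,\theta\rangle$, and take $\psi=2\cdot\mathbf 1\{\langle X,\theta\rangle>a\}$. Then

$$E[\langle X,\theta\rangle\psi]=E|\langle X,\theta\rangle-a|\ge1/4,$$

because the density of $\langle X,\theta\rangle$ is at most $1$ by (A) and (B). So this convex set contains $u$. For the corresponding $\psi$, concavity gives

$$\ln g(u)\ \ge\ E[\psi(X)\ln g(X)]\ \ge\ \ln\sup g-2d. \qquad\square$$

**Lemma 5.2**

Let $N$ have $n$ orthonormal rows. Let $0<\delta<1$ and $\lambda=1-\delta$. If $u,v\in\mathbb R^n$, $t\ge0$ and $|u|^2+t^2<1/16$, then

$$Q_N(\lambda v+\delta u)\ \ge\ \lambda\,e^{-2(n+1)\delta}\Big[\lambda^2Q_N(v)+\delta^2t^2\,e(N)^2\,p_N(v)\Big]. \tag{5.3}$$

**Proof**

Choose an orthonormal basis $\{h_i\}$ of $\ker N$ for which the vectors $Sh_i$ are mutually orthogonal. Let $g_i(v,z)$ be the density of $(Nf,\langle h_i,f\rangle)$, obtained by integrating $\varrho$. It is isotropic and log-concave on $\mathbb R^{n+1}$, and

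$$Q_N(v)=\sum_i\|Sh_i\|^2\min_{a\in\mathbb R}\int(z-a)^2g_i(v,z)\,dz .$$

Put $y=\lambda v+\delta u$. By log-concavity and Lemma 5.1,

$$g_i(y,\lambda z\pm\delta t)\ \ge\ g_i(v,z)^\lambda\,g_i(u,\pm t)^\delta\ \ge\ e^{-2(n+1)\delta}g_i(v,z).$$

We substitute $z'=\lambda z\pm\delta t$ and average over the two signs. For every $a$ this gives

$$\int(z'-a)^2g_i(y,z')\,dz'\ \ge\ \lambda e^{-2(n+1)\delta}\int\big[(\lambda z-a)^2+\delta^2t^2\big]g_i(v,z)\,dz .$$

Minimizing over $a$ and summing with the weights $\|Sh_i\|^2$ proves (5.3). □

**Theorem 5.1**

Let $\mu$ have a log-concave density on $\mathbb R^m$. For every linear $S$ with values in a Hilbert space, every class $\Lambda$, and every $n\ge1$,

$$r^{non}(n)\le22\,(n+1)\,r^{ad}(n). \tag{5.4}$$

The inequality remains true if only affine algorithms are allowed on the left.

**Proof**

Apply (5.3) with $N=N_y$, $\delta=1/(n+1)$, $u=0$ and $v=y/\lambda$. Drop the first term in the bracket and let $t\to1/4$. Integrating over $y$, we get

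$$r(N^a)^2\ \ge\ \frac{\lambda^{n+1}e^{-2}}{16(n+1)^2}\int e(N_y)^2\,\lambda^{-n}p_{N_y}(y/\lambda)\,dy .$$

By (5.2), the integral is an average of $e(N_y)^2$ with respect to a probability density. Also $\lambda^{n+1}\ge1/4$. Hence for some $y^*$

$$e(N_{y^*})\ \le\ 22\,(n+1)\,r(N^a). \tag{5.5}$$

In the original variables the spline algorithm is affine. Taking the infimum over $N^a$ proves the theorem. □

**Remark 5.1**

Inequality (5.4) also holds in the setting of Theorem 4.1, for any measure whose finite dimensional marginals have log-concave densities. Modify an adaptive algorithm so that it returns zero whenever it requests a coordinate with index above $m$. By dominated convergence, its error tends to the original error as $m\to\infty$. Theorem 5.1 applies to each of these finite dimensional problems.

Thus in that setting adaption can raise the polynomial order of convergence by $1/2$, and it cannot raise it by more than $1$. □

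## 6. Complexity

Theorem 5.1 keeps the cardinality and increases the error. We now keep the error within a factor of two and ask how many nonadaptive evaluations are needed.

Adaptive information may branch on exact real values and may use uncountably many functionals. We replace it by a finite tree, by rounding the data to a randomly shifted grid. This is the dithering device of quantization theory, see Ziv [85].

**Theorem 6.1**

Under the assumptions of Theorem 5.1,

$$r^{non}\big((Cn)^{3n}\big)\le2\,r^{ad}(n).$$

**Proof**

Let $N^a$ be normalized as in Section 5, and write $r=r(N^a)$. Put

$$\delta=\frac1{20n},\qquad\lambda=1-\delta,\qquad s=\frac{\delta}{3\sqrt n},\qquad I=[-s/2,s/2)^n .$$

For $a\in[0,s)^n$ let $\Gamma_a=a+s\mathbb Z^n$. For every $f$ there is exactly one $y=\hat y(f)\in\Gamma_a$ such that $\lambda N_yf\in y+I$. It is found one coordinate at a time, since the $i$th row of $N_y$ depends only on the earlier coordinates.

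Consider the following algorithm. It finds $y=\hat y(f)$, and then applies the optimal algorithm for the fixed information $N_y$ to the exact value $N_yf$. Its squared error is

$$\sum_{y\in\Gamma_a}\ \int_{\lambda v\in y+I}Q_{N_y}(v)\,dv. \tag{6.1}$$

If $\lambda v\in y+I$, then $y=\lambda v+\delta u$ with $|u|\le1/6$. By (5.3) with $t=0$, the sum (6.1) is at most

$$\lambda^{-n-3}e^{2(n+1)\delta}\,s^n\sum_{y\in\Gamma_a}Q_{N_y}(y)\ \le\ 2s^n\sum_{y\in\Gamma_a}Q_{N_y}(y).$$

By (5.2), the average of the right-hand side over $a$ is $2r^2$. We fix $a$ such that (6.1) is at most $2r^2$.

Next we make the tree finite. Let $R=C_0n^{3/2}$, where $C_0$ is a large absolute constant. Each coordinate of the grid has at most $D=121\,C_0n^3$ values in $[-R,R]$. Let $\Omega$ be the set of $f$ with $|\hat y_i(f)|>R$ for some $i$.

At the first such $i$ we have $|\langle\theta,f\rangle|>R-1$, where $\theta$ is one of at most $D^{i-1}$ fixed unit vectors. By (A) and (B),

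$$\mu(\Omega)\le nD^ne^{2-R}. \tag{6.2}$$

On $\Omega$ we use instead the spline algorithm from (5.5). Its squared error at $f$ has the form $\sum_i\|Sh_i\|^2\langle h_i,f\rangle^2$, with $h_i$ chosen as in Lemma 5.2. By (B) and Minkowski's inequality, the $L_2(\mu)$ norm of this sum is at most $Ce(N_{y^*})^2\le Cn^2r^2$.

Hence $\Omega$ contributes at most $Cn^2r^2\mu(\Omega)^{1/2}$ to the squared error. By (6.2), this is at most $r^2$ for all $n\ge1$ once $C_0$ is large enough.

The resulting algorithm has squared error at most $3r^2$. Over all inputs it uses at most $nD^n+n\le(Cn)^{3n}$ functionals from $\Lambda$. Evaluating all of them gives the required nonadaptive information. □

Define the $\varepsilon$-cardinality numbers

$$m^{ad}(\varepsilon)=\min\{n:r^{ad}(n)\le\varepsilon\},\qquad m^{non}(\varepsilon)=\min\{n:r^{non}(n)\le\varepsilon\}.$$

Let $G(n)$ be the supremum of $m^{non}(2\varepsilon)$ over all problems covered by Theorem 5.1 and all $\varepsilon$ with $m^{ad}(\varepsilon)\le n$.

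**Corollary 6.1**

For all sufficiently large $n$,

$$e^{cn}\ \le\ G(n)\ \le\ (Cn)^{3n}.$$

The lower bound holds already for summation problems with the uniform measure on a convex balanced body.

**Proof**

The upper bound is Theorem 6.1. For the lower bound, take $n'=\lceil e^{cn}\rceil$ in Theorem 3.1, with $c$ so small that $r^{ad}(n)\le r(0)/4$. Then put $\varepsilon=r(0)/4$. □

## 7. Example

We return to Example 1.1. The measure $\mu$ is uniform on $[-1,1]^m$, the operator $S$ is the identity into Euclidean space, and $\Lambda$ contains all linear functionals.

**Theorem 7.1**

There is an absolute constant $\gamma>0$ such that, for this problem and all $m\ge2$,

$$r^{non}(m-1)\ge(3m)^{-1/2},\qquad r^{ad}(m-1)\le C\,m^{-1/2-\gamma}.$$

**Proof**

After $m-1$ linearly independent evaluations, $f$ is uniform on a known segment. If its length is $\ell$, the squared radius is $E\ell^2/12$.

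For nonadaptive information the segment has a fixed unit direction $h$. Then $E(1/\ell)$ is the volume of the projection of the cube along $h$, divided by $2^m$. This equals $\frac12\sum_i|h_i|\le\sqrt m/2$. Jensen's inequality gives $E\ell^2\ge4/m$, which proves the first bound.

For the second bound, suppose that we have adaptive information in dimension $d$, of cardinality $d-1$, with $E\ell^2=\sigma^2$. Apply it to $q$ disjoint groups of $d$ coordinates. The vector is then uniform on a known $q$-dimensional rectangular box, whose edge lengths are independent copies of $\ell$. With $q-1$ further evaluations we can reduce the box to a chord in any direction we choose. We use this operation twice.

(i) Take two groups, and the direction $(1,1)/\sqrt2$ in the rectangle $[0,\ell_1]\times[0,\ell_2]$. The chord through $(a_1,a_2)$ has length

$$\ell'\le\sqrt2\,\min(\ell_1,\ a_1+\ell_2-a_2).$$

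In particular $E\ell'^2\le2\sigma^2$. With probability at least $9/16$, both edges are at most $2\sigma$. If $a_1\le t/3$ and $\ell_2-a_2\le t/3$, then $\ell'\le t$. Hence

$$\Pr(\ell'\le t)\ \ge\ \frac9{16}\Big(\frac t{6\sigma}\Big)^2=\frac{t^2}{64\sigma^2},\qquad0\le t\le\sigma. \tag{7.1}$$

(ii) Take $q$ independent copies of (i), with lengths $\ell_i'$, and put $W=\sum_i\ell_i'^{-2}$. Choose the unit direction with components $h_i=1/(\ell_i'\sqrt W)$. Let $\ell''$ be the length of the resulting chord, and let $\tau$ be the distance from $f$ to its forward end. Given the box,

$$\Pr(\tau>t)=\prod_i\big(1-th_i/\ell_i'\big)_+\le e^{-t\sqrt W}.$$

Since $f$ is uniform on its chord, $E\ell''^2=3E\tau^2\le6E(1/W)$.

Put $\xi_i=\sigma^2/\ell_i'^2$. Then $E(1/\xi_i)\le2$, and (7.1) gives $\Pr(\xi_i\ge u)\ge1/(64u)$ for $u\ge1$. So $E\min(\xi_i,u_0)\ge96$ for an absolute constant $u_0$. By Hoeffding's inequality, $\Pr(\xi_2+\dots+\xi_q<48q)\le e^{-cq}$ for $q\ge4$. Therefore

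$$E\frac1{\xi_1+\dots+\xi_q}\ \le\ \frac1{48q}+2e^{-cq}\ \le\ \frac1{24q}$$

for a sufficiently large absolute constant $q$. Thus $E\ell''^2\le\sigma^2/(4q)$ in dimension $2qd$.

Each repetition multiplies $d$ by $2q$ and at least halves $d\sigma^2$. Starting from $d=1$, we get $\sigma^2\le4d^{-1-2\gamma}$ whenever $d$ is a power of $2q$, where $2\gamma=\ln2/\ln(2q)$. For general $m$ we use the largest such $d\le m$ and read the other coordinates directly. □

Thus, even when all linear functionals are permitted, replacing the Hilbert norm in $w(\|Tf\|)$ by the maximum norm makes the gain from adaption unbounded at equal cardinality.
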